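# ON A DENSITY ESTIMATE THAT COMPETES WITH THE BEST BANDWIDTH IN ALL $L_p$ NORMS, $1\le p<\infty$, AT ONCE

Claude

*Autonomous unpublished manuscript*

*Abstract*: Let $f_{nH}$ be the kernel estimate on $\mathbb R^d$ with bandwidth matrix $H$. The kernel is a bounded radially nonincreasing density or, more generally, a kernel of finite order that is the difference of two bounded integrable radially nonincreasing functions. We construct one density estimate $f_n$, not depending on $p$, such that

$$\limsup_{n\to\infty}\frac{\|f_n-f\|_p}{\inf_H\|f_{nH}-f\|_p}\le c_p\quad\text{almost surely}$$

for every $p\in[1,\infty)$ and every density $f\in L_p$. Here $c_1=2$, $c_2=1$ and $c_p\le 2^{|1-2/p|}$. The same bound holds for expected errors, and there no $c_p$ can be lowered, even by an estimate designed for that $p$ alone.

*AMS Subject Classifications*: 62G07, 62G20.

*Keywords*: density estimation, asymptotic optimality, universal consistency, data-based smoothing, aggregation.

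## 1. Introduction

The author of a general-purpose density estimation routine knows neither the density it will meet nor the norm in which its output will be judged. The usual benchmark is the kernel estimate

$$f_{nH}(x)=\frac1n\sum_{i=1}^nK_H(x-X_i),\qquad K_H(x)=\frac{K(H^{-1}x)}{|H|},$$

where $X_1,\dots,X_n$ are i.i.d. with density $f$ on $\mathbb R^d$, and $H$ is a positive definite matrix with determinant $|H|$ and operator norm $\|H\|$. One would like the ratio of the error of the routine to the error of the best $f_{nH}$ to be small. The main results in this direction are as follows.

(A) For $L_2$ cross-validation, the $L_2$ ratio tends to one almost surely when $f$ and its one-dimensional marginals are bounded (Stone, 1984). Rigollet and Tsybakov (2007) obtain leading constant one by aggregation, again for bounded $f$. However, Devroye (1989) showed that an infinite peak can make the cross-validated estimate inconsistent in $L_1$, and concluded that the method needs modification before general use.

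(B) The combinatorial method of Devroye and Lugosi (1996, 1997) has an asymptotic ratio of expected $L_1$ errors of at most three, for every density. Against a finite list of fixed densities, the best $L_1$ factor is two (Chan et al., 2014; Bousquet, Kane and Moran, 2019; Bousquet et al., 2021). These results do not control the $L_2$ ratio.

(C) Goldenshluger and Lepski (2011) give a bandwidth rule for each finite $p$. For $p\ge2$ and bounded $f$, its risk is within a constant factor of the best. For $p<2$ their general bound has a term that can be of larger order than the best risk. The rule changes with $p$.

(D) Wavelet thresholding (Donoho et al., 1996) can serve several norms together. Its guarantees are minimax rates over smoothness classes, up to logarithmic factors, rather than comparisons with the best bandwidth at each density.

Devroye's example raises the question whether optimality in one norm must be paid for in another. We show that no payment is necessary, provided that the estimate is allowed to be something other than a kernel estimate.

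Call $K$ *admissible* if $\int K=1$ and the following two conditions hold.

- $K=K^+-K^-$, where $K^\pm\ge0$ are bounded integrable nonincreasing functions of $|x|$.
- The Fourier transform satisfies $|1-\hat K(\xi)|\ge c|\xi|^s$ near the origin, for some $c,s>0$.

Every bounded radially nonincreasing density is admissible, with $s=2$. For $d=1$ these are the kernels of Devroye (1989). The usual radial kernels of higher order are admissible too.

Let $c_p$ be the smallest constant with $\|Y-EY\|_p\le c_p\|Y\|_p$ for all random variables $Y$. Then $c_1=2$, $c_2=1$ and $1\le c_p\le2^{|1-2/p|}$. The exact values are due to Franchetti (1990); see also Móri (2009) and Shargorodsky and Sharia (2020). For example, $c_{3/2}=c_3=1.0957\ldots$ and $c_4=1.2115\ldots$.

**Theorem 1.** *Let $K$ be admissible. There is an estimate $f_n$, itself a density and depending only on $K$ and the data, such that for every $p\in[1,\infty)$ and every density $f\in L_p$,*

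$$\limsup_{n\to\infty}\frac{\|f_n-f\|_p}{\inf_H\|f_{nH}-f\|_p}\le c_p\quad\text{almost surely},\qquad \limsup_{n\to\infty}\frac{E\|f_n-f\|_p}{E\inf_H\|f_{nH}-f\|_p}\le c_p .$$

*The infima are over all positive definite matrices.*

Thus the same estimate is strongly consistent for all densities, has $L_1$ factor two for all densities, and has Stone's factor one for all square integrable densities. There are no conditions on boundedness, tails or smoothness. We know of no published estimate whose $L_1$ and $L_2$ ratios are both shown to be bounded for all $f\in L_2$, whatever the constants. The next result shows that the constants and the departure from kernel estimates are both forced.

**Theorem 2.** *Let $K$ be admissible.*

*(a) For every $p\in[1,\infty)$ and every sequence of estimates $\tilde f_n$, there is a bounded density $f$ on $[0,1]^d$ with*

$$\limsup_{n\to\infty}\frac{E\|\tilde f_n-f\|_p}{\inf_HE\|f_{nH}-f\|_p}\ge c_p.$$

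*(b) Let $d=1$, let $K$ have compact support, and let $f$ be uniform on $[0,1]$. For some $c>0$, almost surely for all large $n$,*

$$\inf_{h>0}\ \max_{p=1,2}\ \frac{\|f_{nh}-f\|_p}{\inf_{h'}\|f_{nh'}-f\|_p}\ge c\,n^{1/24}.$$

Part (b) covers every data-based bandwidth. That the $L_1$ and $L_2$ bandwidths differ is well known (Hall and Wand, 1988). Theorem 1 is asymptotic for fixed $f$ and $p$. It does not cover $p=\infty$, and we make no claim of computational efficiency.

The construction lets many gamblers bet against our estimate on a small reserved part of the sample. Each gambler represents a bandwidth and a norm, and the estimate is chosen so that their total capital cannot grow. This principle is the defensive forecasting of Vovk, Takemura and Shafer (2005), used here with the multiplicative update of Cesa-Bianchi, Mansour and Stoltz (2007). The idea of serving many losses by passing a family of tests comes from omniprediction (Gopalan et al., 2022). Bets cannot detect errors on very small sets, and such errors matter when $p>2$. We remove them by truncating around a pilot estimate, at one data-based level that suits all $p$.

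The rest of the note contains the proofs. The facts needed about kernel estimates are postponed to Section 5.

## 2. Two basic lemmas

Write $J_p(u)=|u|^{p-1}\operatorname{sgn}u$, and let $\operatorname{av}$ denote the average over $t=1,\dots,m$. Lebesgue null sets are ignored throughout. Given an integrable $\bar g\ge0$, a *test* is a measurable function $\psi:\mathbb R^d\times\mathbb R\to[-\frac14,\frac14]$ such that $\psi(x,z)$ is continuous and nondecreasing in $z$, and $\psi(x,\bar g(x))\ge0$.

**Lemma 1.** *For $p>1$ there is a constant $b_p>0$ such that, for all real $u,y$,*

$$|u-y|^p\le c_p^p|y|^p+b_p(u-y)J_p(u).$$

**Lemma 2.** *Let $\Psi$ be a finite family of tests, let $0<\delta<1/e$, and put $\varepsilon=m^{-1}\log(|\Psi|^2/\delta)$. There are functions $G_1,\dots,G_m$, with $G_t$ determined by $X_1,\dots,X_{t-1}$, such that $0\le G_t\le\bar g$, $\int G_t\le1$, and the following holds for every density $f$. With probability at least $1-\delta$, for all $\psi\in\Psi$,*

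$$\operatorname{av}\int(G_t-f)\psi_t\le4\operatorname{av}\int(G_t+f)\psi_t^2+\varepsilon,\qquad\text{where }\psi_t(x)=\psi(x,G_t(x)).$$

**Proof of Lemma 1.** Put $\phi(y)=|1-y|^p-c_p^p|y|^p$. If $Y$ has mean one and takes two values $y_1<1<y_2$, then $E\phi(Y)\le0$. This says that

$$\phi(y_1)/(1-y_1)\le\phi(y_2)/(1-y_2).$$

So $b_p=\sup_{y<1}\phi(y)/(1-y)$ is finite, $b_p\ge\phi(0)=1$, and $\phi(y)\le b_p(1-y)$ for all $y$. For $u\neq0$, replace $y$ by $y/u$ and multiply by $|u|^p$. For $u=0$, use $c_p\ge1$. □

**Proof of Lemma 2.** Give each test an initial capital $\omega_\psi=1$. In round $t$, use the current capitals to form $F(x,z)=\sum_\psi\omega_\psi\psi(x,z)$. For $\lambda\ge0$ put

$$G^\lambda(x)=\min\{z\ge0:F(x,z)\ge-\lambda\}\le\bar g(x).$$

This is nonincreasing and right continuous in $\lambda$, and vanishes for large $\lambda$.

If $\int G^0\le1$, take $\lambda=0$ and $G_t=G^0$. Otherwise take the smallest $\lambda>0$ with $\int G^\lambda\le1$. The left limit $G^{\lambda-}$ then has integral at least one, and we let $G_t$ be a convex combination of $G^\lambda$ and $G^{\lambda-}$ with integral one. In both cases $F(x,G_t(x))\ge-\lambda$, with equality where $G_t(x)>0$, and $\lambda\int G_t=\lambda$.

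Now multiply each $\omega_\psi$ by $1+Z_{t\psi}$, where

$$Z_{t\psi}=\int G_t\psi_t-\psi_t(X_t)\in[-\tfrac12,\tfrac12].$$

The total capital changes by $-\lambda\int G_t-F(X_t,G_t(X_t))\le0$. Hence $\prod_t(1+Z_{t\psi})\le|\Psi|$ for every $\psi$.

Given the past, $Z_{t\psi}$ has mean $\mu_t=\int(G_t-f)\psi_t$. Its second moment is at most $2v_t$, where $v_t=\int(G_t+f)\psi_t^2$. Since $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le\frac12$,

$$E\prod_t(1+Z_{t\psi})^{-1}e^{\mu_t-4v_t}\le1.$$

By Markov's inequality, with probability at least $1-\delta$ this product is at most $|\Psi|/\delta$ for all $\psi$. Then $\sum_t(\mu_t-4v_t)\le\log(|\Psi|^2/\delta)$. □

## 3. The estimate that is used

We first work with an arbitrary finite list of functions $g$ satisfying $|g|\le B/2$ and $\int|g|\le\kappa$. Let $\bar g$ be the maximum of their absolute values. One member $q$ of the list is called the *pilot*. Fix a finite set of *levels* $T\in(0,B]$, including $B$, and let $[z]_T$ be the point of $[q(x)-T,q(x)+T]$ nearest to $z$. Choose $\gamma>0$ with $\int\min(2\bar g,\gamma)\le1/m$.

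Apply Lemma 2 to the tests

$$\alpha J_{1+k/m}\Big(\frac{[z]_T-g(x)}{2T}\Big)\qquad\text{and}\qquad-\alpha\min\Big(1,\frac{(g(x)-z)_+}{\gamma}\Big).$$

Here $g$ runs through the list, $T$ through the levels with $T\ge\|g-q\|_\infty$, $k$ through $1,\dots,m^2$, and $\alpha$ through the multiples of $1/(4m)$ in $(0,\frac14]$. The resulting $G_t$ do not depend on $p$, and $[G_t]_B=G_t$. Define

$$D(T)=\big(\operatorname{av}\|[G_t]_T-f\|_p^p\big)^{1/p}.$$

**Lemma 3.** *On the event of Lemma 2, the following hold for every $g$ in the list.*

*(a) For an absolute constant $C$, $\operatorname{av}\int(f-G_t)_+\le\|g-f\|_1+C(\sqrt\varepsilon+\varepsilon)$.*

*(b) Let $1<p\le m$, $f\in L_p$, $\eta>0$ and $\beta=\|g\|_\infty$. For every level $T\ge\|g-q\|_\infty$,*

$$D(T)\le(c_p+\eta)\|g-f\|_p+C\Delta(T),$$

*where $C$ depends only on $p,\eta,\kappa$, and*

$$\Delta(T)=\begin{cases}\sqrt\varepsilon\,\beta^{1-1/p}+(\varepsilon T^{p-1})^{1/p},&p\le2,\\[2pt] \big(\varepsilon T^{p-2}(\beta+T)\big)^{1/p},&p>2.\end{cases}$$

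**Proof.** Suppose that $|\phi_t|\le1$ for all $t$, and that $\phi_t$ is uniformly within $C/m$ of $\psi_t/\alpha$ for one of the above tests. Put $P_0=\operatorname{av}\int(G_t-f)\phi_t$ and $V_0=\operatorname{av}\int(G_t+f)\phi_t^2\le2$. Lemma 2 gives $P_0\le4\alpha V_0+\varepsilon/\alpha+C/m$ for every allowed $\alpha$. As $\varepsilon\ge1/m$, we can take $\alpha$ within a factor two of $\min(\frac14,\sqrt{\varepsilon/V_0})$. This yields

$$P_0\le C\big(\sqrt{\varepsilon V_0}+\varepsilon\big).\tag{1}$$

Write $y=f-g$ and $w=G_t-g$.

(a) With $\phi_t=-\min(1,w_-/\gamma)$, we have $(y-w)_+\le y_++w_-$ and $(w-y)\phi_t\ge|\phi_t|w_--y_-$. Therefore

$$(f-G_t)_+\le|y|+(G_t-f)\phi_t+\min(2\bar g,\gamma).$$

Integrate, average and use (1).

(b) Put $u=[G_t]_T-g$. This is the projection of $w$ onto an interval containing zero. So $u$ lies between $0$ and $w$, and $|u|\le2T$. Let $\rho=\|y\|_p$, $D=D(T)$, and

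$$P=\operatorname{av}\int(w-y)J_p(u),\qquad V=\operatorname{av}\int(G_t+f)|u|^{2p-2}.$$

Since $(w-u)J_p(u)\ge0$, Lemma 1 gives

$$D^p\le c_p^p\rho^p+b_pP.\tag{2}$$

We may assume that $P>0$ and $D\ge\rho$. Then $\operatorname{av}\|u\|_p^p\le(2D)^p$.

Some $J_{1+k/m}$ is within $C/m$ of $J_p$ on $[-1,1]$. So (1) applies to $\phi_t=J_p(u/(2T))$, and gives

$$P\le C\big(\sqrt{\varepsilon V}+\varepsilon T^{p-1}\big).$$

To bound $V$, use $G_t+f\le2|g|+|w|+|y|$. By Hölder's inequality, $\operatorname{av}\int|y||u|^{p-1}\le CD^p$. By the definition of $P$, it follows that $\operatorname{av}\int|w||u|^{p-1}\le P+CD^p$. Hence

$$V\le2\operatorname{av}\int|g||u|^{2p-2}+CT^{p-1}(P+D^p).$$

For $p>2$ the first term is at most $C\beta T^{p-2}D^p$. For $p\le2$, Hölder's inequality bounds it by

$$C\|g\|_{p/(2-p)}D^{2p-2}\le C\beta^{2-2/p}D^{2p-2}.$$

In both cases $\varepsilon T^{p-1}\le\Delta^p$, and so

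$$P\le C\big(\Delta D^{p-1}+\Delta^{p/2}D^{p/2}+\Delta^{p/2}P^{1/2}+\Delta^p\big).$$

By Young's inequality, $P\le\eta'D^p+C(\eta')\Delta^p$ for any $\eta'>0$. Insert this in (2), with $\eta'$ small. □

We can now define $f_n$ for large $n$. Put $L=\log n$, $m=\lfloor n/L\rfloor$ and

$$\mathcal H=\{H:n|H|\ge1/L,\ \|H\|\le L\}.$$

Let $\mathcal N\subset\mathcal H$ be an $e^{-L^2}$-net in operator norm, with $\log|\mathcal N|=O(L^2)$.

*The list.* Let $g_H$, $g_H^+$ and $g_H^-$ be the kernel estimates with kernels $K$, $K^+$ and $K^-$, based on the first $n-m$ observations. The list is $\{g_H:H\in\mathcal N\}$. Put

$$B=1+2\max_{H\in\mathcal N}\|g_H^++g_H^-\|_\infty,\qquad\sigma_H=\sqrt{B/(n|H|)}.$$

The levels are the numbers $2^{-j}B\ge n^{-1/2}$, $j=0,1,\dots$. As $B\le CnL$, there are $O(L)$ of them.

*The pilot.* We use the rule of Goldenshluger and Lepski (2011), in the supremum norm and with an inflated threshold. Put

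$$A_H=\max_{W\in\mathcal N}\big(\|g_W-K_W*g_H\|_\infty-L^4\sigma_W\big)_+,$$

and let $q$ be the $g_H$ that minimizes $A_H+L^4\sigma_H$ over $\mathcal N$. Since $K_W*g_H=K_H*g_W$, we have $\|g_W-g_H\|_\infty\le A_H+L^4\sigma_W+A_W+L^4\sigma_H$. Therefore

$$\|q-g_H\|_\infty\le2(A_H+L^4\sigma_H),\qquad H\in\mathcal N.\tag{3}$$

*The bets.* Construct $G_1,\dots,G_m$ as above from the last $m$ observations. With $\delta=e^{-L^2}$ we have $\varepsilon\le CL^3/n$.

*The truncation.* Put $\varepsilon'=L^4/n$ and

$$\Lambda(T)=\operatorname{av}\operatorname{Leb}\{|G_t-q|>T\},\qquad\beta(T)=\max\{\|g_W\|_\infty:W\in\mathcal N,\ n|W|T^2\ge1\},$$

where an empty maximum is zero. Call the level $T$ *thin* if

$$\Lambda(T)\le\min\Big(\frac{\varepsilon'(\beta(T)+T)}{T^2},\ \frac1{T\sqrt n}\Big).$$

The level $B$ is thin. Let $\tau$ be the smallest level such that all levels $T\ge\tau$ are thin, and put

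$$\hat f=\big(\operatorname{av}[G_t]_\tau\big)_+.$$

If $\int\hat f\ge1$, let $f_n=\hat f/\int\hat f$. Otherwise obtain $f_n$ by spreading the missing mass uniformly over a cube of volume $e^n$.

## 4. Proof of Theorem 1

Fix $p$ and $f\in L_p$. From now on $n$ is large. The constants $C,c>0$ and the $o(1)$ terms are nonrandom, and may depend on $d,K,p,f$. We write $a\lesssim b$ for $a\le L^Cb$, and $a\ll b$ for $a\le n^{-c}b$. Put

$$r_n(H)=E\|f_{nH}-f\|_p,\qquad r_n=\inf_Hr_n(H).$$

The following facts are proved in Section 5.

(i) We have $r_n\to0$, $nr_n^2\ge n^c$, and $r_n(H)\ge c(1+n|H|)^{-1/2}$ for all $H$. For $H\notin\mathcal H$, $\|f_{nH}-f\|_p\ge c$ whatever the sample.

(ii) We have $\min_{\mathcal N}r_n(H)=(1+o(1))r_n$. With probability $1-O(e^{-L^2})$, both $\|f_{nH}-f\|_p$ and $\|g_H-f\|_p$ equal $(1+o(1))r_n(H)$, uniformly over $\mathcal H$.

(iii) With probability $1-O(e^{-L^2})$, for all $W\in\mathcal N$,

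$$\|g_W-K_W*f\|_\infty\le L^3\sigma_W,\qquad\|g_W^\pm\|_\infty\le2\|K_W^\pm*f\|_\infty+CL^3.$$

We work on the intersection of these events with that of Lemma 2, applied conditionally on the first $n-m$ observations. There $\inf_H\|f_{nH}-f\|_p\ge(1-o(1))r_n$. It suffices to show that on this intersection, for each fixed $\eta>0$,

$$\|f_n-f\|_p\le(c_p+\eta+o(1))r_n.\tag{4}$$

Indeed, the exceptional probabilities are summable, which gives the first assertion. Also $\|f_n-f\|_p\le CnL$ always, so the exceptional event contributes $o(r_n)$ to the expected error.

Let $H$ minimize $r_n(\cdot)$ over $\mathcal N$, and put

$$R=r_n(H),\quad N=nR^2\ge n^c,\quad g=g_H,\quad\rho=\|g-f\|_p=(1+o(1))R,\quad\beta=\|g\|_\infty.$$

As $R\to0$, fact (i) gives $(n|H|)^{-1/2}\le C_0R$ for some $C_0\ge1$. In particular $1/|H|\le CN$.

**Heights of the kernel estimates.** Hölder's inequality gives $\|K_W^\pm*f\|_\infty\le C|W|^{-1/p}$. Splitting $f$ into $K_H*f$ and $f-K_H*f$, and using $\|f-K_H*f\|_p\le R$, we also get

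$$\|K_W^\pm*f\|_\infty\le CN^{1/p}+C|W|^{-1/p}R.$$

By (iii), therefore, for every level $T$,

$$\beta\lesssim N^{1/p},\qquad B\lesssim N^{1/p}+n^{1/p}R,\tag{5}$$

$$\beta(T)\lesssim(nT^2)^{1/p},\qquad\beta(T)\lesssim N^{1/p}+\big(n\min(1,T^2)\big)^{1/p}R.\tag{6}$$

**The cost of truncation.** For a level $T\ge\tau$, summing over levels $S$, we have

$$\big|[G_t]_T-[G_t]_\tau\big|\le\sum_{\tau\le S<T}S\,I_{|G_t-q|>S}.$$

Minkowski's inequality gives

$$D(\tau)\le D(T)+\sum_{\tau\le S<T}S\Lambda(S)^{1/p}.\tag{7}$$

The second bound in the definition of thinness gives

$$\operatorname{av}\|G_t-[G_t]_\tau\|_1\lesssim n^{-1/2},\qquad\text{hence}\qquad\Big(\int\hat f-1\Big)_+\lesssim n^{-1/2}\ll R.\tag{8}$$

**The case $p=1$.** Both $f$ and $f_n$ are densities. By (8) and Lemma 3(a),

$$\|f_n-f\|_1=2\int(f-f_n)_+\le2\operatorname{av}\int(f-G_t)_++o(R)\le2\rho+o(R).$$

This is (4).

For $p>1$, convexity gives $\|\hat f-f\|_p\le D(\tau)$. By (8),

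$$\|f_n-\hat f\|_p\le o(R)\|\hat f\|_p+e^{-n(1-1/p)}.$$

So it remains to show that

$$D(\tau)\le(c_p+\eta+o(1))R.\tag{9}$$

**The case $1<p\le2$.** Here $nR^p\ge N$. Hence $\theta=(nR^p)^{-1/p}\ll1$, and (5) gives $B\lesssim n^{1/p}R$. Consequently

$$B^{p-1}/n\lesssim\theta R^p,\qquad\sqrt\varepsilon\,\beta^{1-1/p}\lesssim RN^{(1/p)(1-1/p)-1/2}\le RN^{-1/4}.$$

Thus $\Delta(B)\ll R$, and Lemma 3 gives $D(B)\le(c_p+\eta+o(1))R$.

For a thin level $S$,

$$S^p\Lambda(S)\lesssim S^{p-2}\beta(S)/n+B^{p-1}/n.$$

Note that $p-2+2/p>0$. If $S\le R$, the first bound in (6) gives $S^{p-2}\beta(S)/n\lesssim R^pN^{1/p-1}$. If $S>R$, we use the second bound in (6) and $S^{p-2}\min(1,S^2)^{1/p}\le1$ to get

$$S^{p-2}\beta(S)/n\lesssim R^pN^{1/p-1}+n^{1/p-1}R=R^p\big(N^{1/p-1}+\theta^{p-1}\big).$$

So each of the $O(L)$ terms of the sum in (7), with $T=B$, is $\ll R$. This proves (9).

**The case $p>2$.** Now $nR^p\le N$, so $B\lesssim N^{1/p}$. Put $a=\|q-g\|_\infty$ and $T_0=a+C_0R$. We claim that

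$$\varepsilon'BT_0^{p-2}=o(R^p).\tag{10}$$

By (3), $T_0\le2A_H+CL^4\sqrt B\,R$. For the second term,

$$\varepsilon'B(L^4\sqrt B\,R)^{p-2}\lesssim B^{p/2}R^{p-2}/n\lesssim R^pN^{-1/2}.$$

If $A_H>0$, let $W$ attain the maximum that defines it, and put $\zeta=\|g_W-K_W*g\|_\infty\ge A_H$. By (iii) and Hölder's inequality,

$$L^4\sigma_W<\zeta\le L^3\sigma_W+C|W|^{-1/p}\rho.$$

Hence $\zeta^p\le C\rho^p/|W|$, while $\zeta^2>L^8B/(n|W|)$. Dividing, we obtain $\varepsilon'B\zeta^{p-2}\le C\rho^p/L^4$. This proves (10).

Suppose first that $\tau\le4T_0$. Let $T$ be the smallest level with $T\ge\max(\tau,a)$. It exists because $a\le B$, and $T\le4T_0$. By (10),

$$\Delta(T)^p\le2\varepsilon BT^{p-2}=o(R^p).$$

Thin levels satisfy $S^p\Lambda(S)\le2\varepsilon'BS^{p-2}$. The sum in (7) is thus dominated by a geometric series, and is at most $C(\varepsilon'BT^{p-2})^{1/p}=o(R)$. Lemma 3 and (7) give (9).

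Suppose next that $\tau>4T_0$. Then $S=\tau/2>2C_0R$ is a level, and it is not thin. Since $n|H|S^2\ge1$, we have $\beta(S)\ge\beta$. Since $S\sqrt n\ge N^{1/2}$ and $\beta\lesssim N^{1/p}$, we also have $S\sqrt n\ge L^4(\beta+S)$. So both bounds in the definition of thinness are at least $\varepsilon'(\beta+S)/S^2$, and

$$\Lambda(S)>\varepsilon'(\beta+\tau)/\tau^2.$$

Where $|G_t-q|>S$, we have $|[G_t]_\tau-g|\ge S-a\ge\tau/4$. It follows that

$$(D(\tau)+\rho)^p\ge(\tau/4)^p\Lambda(S)\ge4^{-p}(\varepsilon'/\varepsilon)\Delta(\tau)^p.$$

As $\varepsilon'/\varepsilon\ge cL$, this means that $\Delta(\tau)=o(D(\tau)+\rho)$. Lemma 3 applies at the level $\tau\ge a$, and gives

$$D(\tau)\le(c_p+\eta)\rho+o(D(\tau)+\rho).$$

Since $D(\tau)$ is finite, (9) follows. Only (i)–(iii) are left to verify. □

## 5. Some properties of the kernel estimates

**Lemma 4.** *Fact (i) holds. Moreover, $r_n(H)\ge c\min(1,\|H\|^s)$ for all $H$.*

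**Proof.** For fixed $H$, $r_n(H)\to\|K_H*f-f\|_p$ by the law of large numbers in $L_p$. This limit tends to zero with $\|H\|$. Hence $r_n\to0$.

For extreme bandwidths we adapt Lemmas 1 and 2 of Devroye (1989). Take a ball $A$ with $\int_Af\ge3/4$. By Hölder's inequality, it suffices to bound the $L_1$ error on $A$ from below.

If $\|H\|\ge U$, then $H^{-1}(A-X_i)$ lies in a slab of width $\operatorname{diam}(A)/U$. For a large constant $U$, this forces $\int_A|f_{nH}|\le1/4$.

Next take a ball $A_0$ outside which $|K|$ has integral at most $1/4$. The set $A_1=\bigcup_i(X_i+HA_0)$ has measure at most $Cn|H|$. If $n|H|$ is small enough, then $\int_{A_1}f\le1/4$, and $\int_{A\setminus A_1}(f-f_{nH})\ge1/4$. This proves the assertion about $H\notin\mathcal H$, and settles the case $\|H\|\ge U$.

Now let $\|H\|\le U$. Choose a Schwartz function $\phi\ne0$ whose transform is radial, nonnegative and supported in a small ball. If the ball is small enough, then on it $\operatorname{Re}\hat f(\xi)\ge1/2$, where in this paragraph $\hat f$ is the Fourier transform of $f$. Also, $1-\hat K(H\xi)$ is real, has constant sign, and has modulus at least $c|H\xi|^s$. By Parseval's identity,

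$$r_n(H)\ge\|f-K_H*f\|_p\ge c\Big|\int(f-K_H*f)\phi\Big|\ge c\int|H\xi|^s\hat\phi(\xi)\,d\xi\ge c\|H\|^s.$$

In proving $r_n(H)\ge c(1+n|H|)^{-1/2}$, we may thus assume that $\|H\|$ is small. Fix a set of finite positive measure on which $f$ is bounded away from zero and infinity. As $\|H\|\to0$, we have $K_H*f\to f$ and $(K^2)_H*f\to f\int K^2$ in $L_1$. So on at least half of this set, the variance of $K_H(x-X_1)$ lies between $c/|H|$ and $C/|H|$.

For such $x$, the variable $Y=f_{nH}(x)-Ef_{nH}(x)$ satisfies

$$EY^2\ge\frac c{n|H|},\qquad EY^4\le\frac C{(n|H|)^2}+\frac C{(n|H|)^3}.$$

Therefore

$$2E|f_{nH}(x)-f(x)|\ge E|Y|\ge(EY^2)^{3/2}(EY^4)^{-1/2}\ge c(1+n|H|)^{-1/2}.$$

Integrate over these $x$ and apply Hölder's inequality. Finally, $|H|\le\|H\|^d$, so the two lower bounds together give $r_n\ge cn^{-s/(2s+d)}$. □

**Lemma 5.** *Fact (ii) holds.*

**Proof.** *Passage to the net.* Matrices in $\mathcal H$ have eigenvalues at least $1/(nL^d)$. If $H,H'\in\mathcal H$ are within $e^{-L^2}$, then $|H^{-1}x|$ and $|H'^{-1}x|$ agree up to a factor $1+\gamma_n$, where $\gamma_n=nL^de^{-L^2}$. Thus $K^\pm(H^{-1}x)$ and $K^\pm(H'^{-1}x)$ both lie between $K^\pm((1+\gamma_n)H^{-1}x)$ and $K^\pm(H^{-1}x/(1+\gamma_n))$.

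Integrating gives $\|K_H-K_{H'}\|_1\le C\gamma_n$. Both kernels are bounded by $CnL$, so $\|K_H-K_{H'}\|_p\le1/n=o(r_n)$. With Lemma 4, this proves the first assertion and reduces the second to $H\in\mathcal N$.

*Change of sample size.* Let $S_k$ be the sum of the first $k$ functions $K_H(\cdot-X_i)-K_H*f$. Then $E\|S_k\|_p$ is nondecreasing in $k$, and $E\|S_n\|_p\le2nr_n(H)$.

The space $L_p$ has cotype $\nu=\max(2,p)$. That is, with independent random signs, $E\|\sum\pm\,\xi_j\|_p\ge c(\sum\|\xi_j\|_p^\nu)^{1/\nu}$ for all $\xi_j\in L_p$ (Ledoux and Talagrand, 1991, Chapter 9). Symmetrize $\lfloor n/m\rfloor$ disjoint blocks of length $m$ and apply Jensen's inequality. This gives

$$E\|S_n\|_p\ge c\lfloor n/m\rfloor^{1/\nu}E\|S_m\|_p.$$

Hence, uniformly in $H$,

$$E\|g_H-f_{nH}\|_p\le\frac{m\,E\|S_{n-m}\|_p}{n(n-m)}+\frac{E\|S_m\|_p}n=o(r_n(H)).$$

*Concentration.* We use Talagrand's inequality in the form of Massart (2000). Let $Z=\sup_F|\sum_iF(X_i)|$ over a countable class with $|F|\le b$ and $\sum_i\operatorname{Var}F(X_i)\le v$. Then for $x>0$ and $0<\theta\le1$, with $C$ absolute,

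$$P\big(|Z-EZ|>\theta EZ+C(\sqrt{vx}+bx/\theta)\big)\le2e^{-x}.$$

For $k\in\{n-m,n\}$, the error $\|f_{kH}-f\|_p$ has this form, with $F=(K_H*\phi-\int f\phi)/k$. Here $\phi$ ranges over a countable norming subset of the unit ball of the dual space $L_{p'}$. We have $\|K_H*\phi\|_\infty\le C|H|^{1/p-1}$, and

$$\int f\,(K_H*\phi)^2\le\|f\|_p\|K_H*\phi\|_{p'}\|K_H*\phi\|_\infty\le C|H|^{1/p-1}.$$

So we may take $b=v=C(1+|H|^{1/p-1})/n$. On $\mathcal H$ this is at most one, so that $b\le\sqrt v$. By Lemma 4, $1/|H|\lesssim nr_n(H)^2$ on $\mathcal H$. Hence

$$v\lesssim r_n(H)^2\big(nr_n(H)^2\big)^{-1/p}\ll r_n(H)^2.$$

Take $\theta=1/L$ and $x=L^3$, and sum the probabilities over $\mathcal N$. □

**Lemma 6.** *Fact (iii) holds.*

**Proof.** Let $\mu$ be the law of $X_1$, and $\mu'$ the empirical measure of the first $n-m$ observations. Ellipsoids, open or closed, form a Vapnik–Chervonenkis class. By the relative deviation inequalities for such classes (Boucheron, Bousquet and Lugosi, 2005, Section 5), with probability $1-O(e^{-L^2})$ every ellipsoid $A$ satisfies

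$$|\mu'(A)-\mu(A)|\le CL\sqrt{\max(\mu(A),\mu'(A))/n}.$$

Hence $|\sqrt{\mu'(A)}-\sqrt{\mu(A)}|\le CL/\sqrt n$.

Now $|W|K_W^\pm(x-\cdot)$ is an integral, over a bounded interval, of indicators of ellipsoids. The triangle inequality in $L_2$ of that interval gives, for all $x$ and $W$,

$$\Big|\sqrt{g_W^\pm(x)}-\sqrt{K_W^\pm*f(x)}\Big|\le\frac{CL}{\sqrt{n|W|}}.$$

Both assertions follow, because $g_W^\pm\le B$, $B\ge1$ and $1/(n|W|)\le L$. □

## 6. The counterexamples

**Proof of Theorem 2(a).** As in Chan et al. (2014), we hide a perturbation on a scale that the sample cannot resolve. We may assume that $E\|\tilde f_n-f\|_p\to0$ for all bounded densities on $Q=[0,1]^d$. Otherwise the ratio is unbounded for one of them, since $r_n\to0$.

Let $f$ be a density on $Q$ with values in $[\frac12,\frac32]$, and let $0<\eta<1$. We shall find a density $f''$ on $Q$, arbitrarily close to $f$ in supremum norm, an arbitrarily large $n$, and a matrix $H$ such that

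$$E_{f''}\min(1,\|\tilde f_n-f''\|_p)>(c_p-\eta)\,E_{f''}\|f_{nH}-f''\|_p.\tag{11}$$

For fixed $n$ and $H$, both sides are continuous in $f''$. So we can start from the uniform density and repeat this step with $\eta\downarrow0$, taking perturbations so small that all earlier inequalities survive in the limit. The limit is the required density.

Choose a finitely valued $Y$ with $EY=1$ and $\|Y-1\|_p>(c_p-\eta)\|Y\|_p$. Let $a,\gamma>0$ be small. We shall twice use the following consequence of the continuity of translation in $L_p$. For fixed $H$, if $w$ is supported on $Q$, is bounded by a fixed constant, and has integral zero on each cube of a grid, then $\|K_H*w\|_p$ tends to zero uniformly with the mesh.

Make the following choices in order.

1. Choose $H$ with $\|K_H*f-f\|_p\le\gamma a$.
2. Choose a square wave $v=\pm a$ on $Q$, with integral zero and $\|K_H*v\|_p\le\gamma a$. Put $f'=f+v$.
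3. Choose $n$ so large that $E_{f'}\|\tilde f_n-f'\|_p\le\gamma a$, and that $E\|f_{nH}-Ef_{nH}\|_p\le\gamma a$ under every density on $Q$. The latter is possible because the translates $K_H(\cdot-x)$, $x\in Q$, form a compact set in $L_p$.

Cut $Q$ into tiny equal cubes on which $v$ is constant. On each cube take a function that has the law of $Y$ under the uniform distribution, and shift it cyclically by an independent uniform vector. Call the result $Y(x)$, and put $f''=f+vY$. For every choice of shifts, $f''$ is a density, and

$$\|f''-f\|_p=a\|Y\|_p,\qquad\|f''-f'\|_p=a\|Y-1\|_p.$$

For a fine enough grid, $\|K_H*(f''-f')\|_p\le\gamma a$. Hence

$$E_{f''}\|f_{nH}-f''\|_p\le a\|Y\|_p+4\gamma a.$$

When $x_1,\dots,x_n$ lie in different cubes, the average of $\prod f''(x_i)$ over the shifts is $\prod f'(x_i)$. So as the mesh tends to zero, the averaged law of the sample tends in total variation to its law under $f'$. For a fine grid and some choice of shifts, therefore, $E_{f''}\min(1,\|\tilde f_n-f'\|_p)\le2\gamma a$.

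By the triangle inequality, the left side of (11) is then at least $a\|Y-1\|_p-2\gamma a$. This gives (11) when $\gamma$ is small. □

**Proof of Theorem 2(b).** By facts (i) and (ii) for $p=1$ and $p=2$, we may restrict $h$ to $\mathcal H$ and replace errors by expected errors.

For $1/n\le h\le1$, the bias is bounded and vanishes at distance more than $Ch$ from $\{0,1\}$. The variance is at most $C/(nh)$ and vanishes outside a fixed interval. So for $p=1,2$ the expected $L_p$ error is at most $C(h^{1/p}+(nh)^{-1/2})$. The product of the two best errors is thus at most $Cn^{-1/3}n^{-1/4}=Cn^{-7/12}$.

For small $h$ we have $K_h*f\ge1/4$ on $[-ch,0]$, so the expected $L_2$ error is at least $c\sqrt h$. By Lemma 4, the expected $L_1$ error is at least $c(1+nh)^{-1/2}$. The same lemma bounds both errors below by a constant when $nh\le1$ or when $h$ is not small. Hence, for every $h$, the product of the two errors is at least $cn^{-1/2}$.

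The product of the two ratios is therefore at least $cn^{1/12}$, and the larger ratio is at least $cn^{1/24}$. □
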